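# Episodic PCA: A Square-Root Law for Learning Time-Sparse Factors in High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We study latent factors that switch off during $K$ unknown spells in a panel of $N$ series observed on $T$ dates. The idiosyncratic covariance matrix is unrestricted and the factors need not be pervasive. Let $\theta\in(0,1)$ measure their strength. We give a polynomial-time estimator that recovers the loading space once $T\theta^2$ exceeds $N\sqrt K$, up to logarithms, provided the spells have at least polylogarithmic average length. The errors may be heavy-tailed and serially dependent. Earlier efficient methods need $T$ of order $\min(NK,N^2)$. We also show that the square root is optimal. A polynomial-time method that beats random guessing with $T\theta^2\le (N\sqrt K)^{1-\epsilon}$ would refute the noisy XOR conjecture, although exhaustive search succeeds once $T\theta^2$ exceeds $N+K$. For Gaussian errors, we prove the same hardness when spells last at least $N$ dates, and an unconditional bound for low-degree polynomials at every spell length. For sufficiently strong factors, the active dates and their number are recovered exactly as both $N$ and $T$ grow.

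## 1 Introduction

Factor models are the standard way to summarize a large panel of economic or financial series. Their estimation by principal components (Connor and Korajczyk, 1986; Bai and Ng, 2002) rests on pervasiveness: the factor eigenvalues must dominate the idiosyncratic ones. Without it, principal components are inconsistent (Onatski, 2012). If the idiosyncratic covariance is unrestricted, the covariance of the panel does not identify the loadings at all. Serial correlation in the factors can help (Lam and Yao, 2012; Lyu and Yuan, 2025), but return factors have little of it.

Gao (2024) proposed a different structure, in which the loadings are dense and each factor vanishes on a positive fraction of dates. That paper proves consistency of a sparse asymptotic PCA for pervasive factors and independent errors. It selects the number of active dates consistently when $T$ is fixed. The zeros aid interpretation there, but identification still comes from pervasiveness. Its application also shows a feature that its theory does not use: the 211 active days found among 3273 trading days cluster in a few crises.

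This raises a basic question. Can the zeros replace pervasiveness, and how long must the panel then be? In fixed dimension, changes in variance are known to identify latent components (Pham and Cardoso, 2001; Sentana and Fiorentini, 2001; Rigobon, 2003; Bachoc et al., 2022). In high dimensions, two efficient approaches are available.

The first estimates a covariance matrix within each regime. The change-point method of Wang, Yu and Rinaldo (2021) needs order $N\log T$ dates per regime. The upper bounds of Bi et al. (2026), for the different task of separating $N$ sources across given environments, also need order $N$ observations in each. With $K$ spells, this approach requires $T$ of order $NK$.

The second ignores the order of the dates and searches for a sparse or non-Gaussian portfolio (Hopkins et al., 2016; Mao and Wein, 2021; Davis, Díaz and Wang, 2021; Auddy and Yuan, 2025). When a constant fraction of dates is active, it requires $T$ of order $N^2$. Matching lower bounds are known for restricted classes of algorithms.

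We show that the correct order is $N\sqrt K$. For $K=N$, this lowers the requirement from $N^2$ to $N^{3/2}$, with spells of only about $\sqrt N$ dates. The table summarizes the case of one factor with $\theta\le1/2$ and $K\le N^2$, at polynomial scale.

| Sample length | Estimation of the loadings | Result |
|---|---|---|
| $T\theta^2\ll N$ | impossible, even with known dates | Theorem 2(ii) |
| $N+K\ll T\theta^2\ll N\sqrt K$ | possible, but not in polynomial time under the XOR conjecture | Theorems 2(i), 3 |
| $T\theta^2\gg N\sqrt K$ | possible in polynomial time, at the rate for known dates | Theorem 1 |

The paper makes three contributions. First, the upper bound allows several factors with different supports, any idiosyncratic covariance, and dependent, heavy-tailed errors. Second, the lower bound is a reduction, so it applies to all polynomial-time methods. Its key step is that one noisy parity equation can be read exactly as one date of a time-sparse factor model. Third, we obtain exact dating with $N$ and $T$ both growing.

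Several ingredients come from earlier work. Squared local covariances appear in Cook and Weisberg (1991) and Flumian et al. (2021), and Hu and Tsay (2014) use a related fourth-order matrix. Bi et al. (2026) multiply covariances from independent splits. Our two stages parallel the spectral initialization and power step used for tensors (Hopkins et al., 2016; Zhang and Xia, 2018). Barak and Moitra (2016) connected XOR to tensor completion. Our Gaussian reduction adapts devices of Ma and Wu (2015) and Brennan and Bresler (2020), and the low-degree calculation follows the method of Bandeira, Kunisky and Wein (2020).

Section 2 describes the model and the estimators, Section 3 states the results, and Section 4 concludes. All proofs are in the Supplement.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. A prime denotes a transpose, and $\iota_i$ is the $i$th coordinate vector.

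## 2 Model and Methodology

### 2.1 Model Setup

We observe
$$x_t=\Lambda f_t+e_t\in\mathbb R^N,\qquad t=1,\dots,T,$$
or $X=F\Lambda'+e$ in matrix form. The loading matrix $\Lambda$ has known, fixed rank $r<N$. We condition on $F$, so the factors may have any dynamics. The errors have mean zero and a common covariance $\Sigma\succ0$. This matrix is unknown and may contain any number of pervasive components of constant variance. The active set is $\mathcal A=\{t:f_t\ne0\}$.

Put $\Phi=F'F/T$ and $\Omega=\Sigma+\Lambda\Phi\Lambda'$. Let $\theta$ and $\bar\theta$ be the smallest and largest eigenvalues of $\Phi\Lambda'\Omega^{-1}\Lambda$. For one factor, $\theta$ is the largest share of a portfolio's variance that the factor explains. In general,
$$\theta=\frac{h}{1+h},\qquad h=\lambda_{\min}(\Phi\Lambda'\Sigma^{-1}\Lambda).$$
The usual pervasive model has $h\asymp N$, whereas $\theta\asymp1$ only requires $h$ to stay away from zero.

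Our loss $d(\hat\Lambda,\Lambda)$ is the sine of the largest principal angle between the column spaces of $\Omega^{-1/2}\hat\Lambda$ and $\Omega^{-1/2}\Lambda$. It is unchanged by invertible linear transformations of the series.

### 2.2 Episodic PCA: Formulation and Estimation

The procedure uses three quantities defined in Section 3: an upper bound $K$ on the number of spells, a tail constant $\nu$, and a lag $g$ beyond which errors are nearly independent. Set
$$p=\lceil \nu g\log T\rceil,\qquad B=\lceil K\log T\rceil,\qquad m=\lfloor T/(pB)\rfloor,\qquad n=Bm.$$

For $c=1,\dots,p$, *class* $c$ consists of the dates congruent to $c$ modulo $p$. Write $x_{c,j}=x_{c+(j-1)p}$. Let $\mathcal T_c$ be the set of dates at distance at least $g$ from every date of class $c$.

Divide the first $pn$ dates into $B$ consecutive *windows* of length $pm$. Each window contains $m$ dates of every class. For $j,l\le n$, write $j\sim l$ if $\lceil j/m\rceil=\lceil l/m\rceil$, and define
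$$w_{jj}=0,\qquad w_{jl}=\frac{1\{j\sim l\}}{n(m-1)}-\frac1{n(n-1)}\quad(j\ne l).$$
These weights compare nearby pairs of dates with all pairs. Each row sums to zero, which removes the unknown $\Sigma$.

**Algorithm 1** (one spectral step, given symmetric matrices $\Gamma_1,\dots,\Gamma_p$).

1. Compute $\hat\Omega=X'X/T$ and
$$M=\frac1p\sum_{c=1}^p\sum_{j,l=1}^n w_{jl}\,x_{c,j}x_{c,j}'\,\Gamma_c\,x_{c,l}x_{c,l}'.$$
2. Return the $r$ leading generalized eigenvectors $W$ of $M$ relative to $\hat\Omega$, normalized by $W'\hat\Omega W=I_r$.

The *pilot* of a panel is the output of Algorithm 1 when $\Gamma_c$ is the inverse of the sample second-moment matrix on $\mathcal T_c$.

**Algorithm 2** (episodic PCA).

1. For each $c$, compute the pilot $W_c$ of the subpanel $\{x_t:t\in\mathcal T_c\}$, with its dates relabelled consecutively and the same $p,B,g$.
2. Run Algorithm 1 on the full panel with $\Gamma_c=W_cW_c'$, and call the output $\hat W$.
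3. Return $\hat F=X\hat W$ and $\hat\Lambda=X'\hat F/T$.

Both algorithms run in polynomial time. The reason to expect a square root is as follows. After whitening, the noise in one window's contribution to $M$ has root mean square size about $N/m$, which may be large. Averaging over $B$ windows reduces it to about $N/(m\sqrt B)\approx N\sqrt K/T$. The signal stays of order $\theta^2$.

### 2.3 Determination of the Active Dates

Let $\kappa>0$ be a lower bound on the standardized size of the nonzero factor values. Writing $c(t)$ for the class of $t$, define
$$\hat{\mathcal A}=\{t:\|W_{c(t)}'x_t\|\ge\kappa/2\}.$$
The sparsity level is estimated by $|\hat{\mathcal A}|$.

### 2.4 An Exhaustive Benchmark

Let $C_b$ be the sample second-moment matrix of window $b$, and let $\bar C$ be the average of the $C_b$. Let $\tilde W$ maximize
$$Q(W)=\frac1B\sum_{b=1}^B\|W'(C_b-\bar C)W\|_F$$
subject to $W'\bar CW=I_r$ and $\max_{t\le pn}\|W'x_t\|\le p$. Put $\tilde\Lambda=\bar C\tilde W$. This nonconvex program shows what is possible when computation is unrestricted.

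## 3 Theoretical Properties

Throughout, $T\to\infty$, while $r$, $\delta\in(0,1)$ and $c_0$ are fixed and $1\le\nu,g\le\log^{c_0}T$. All other quantities may depend on $T$.

**Assumption 1.** We have $\Phi\succeq\delta I_r$ and $\max_t\|f_t\|^2\le\nu$. For each $i\le r$, there are at most $K$ disjoint intervals of dates, of total length at least $\delta T$, on which $f_{i,t}=0$.

**Assumption 2.** We have $Ee_t=0$ and $Ee_te_t'=\Sigma$. Let $z_t=\Sigma^{-1/2}e_t$, and let $P$ be the orthogonal projector onto the column space of $\Sigma^{-1/2}\Lambda$. Then
$$E\exp\{\|z_t\|^2/(\nu N)\}\le2,\qquad E\exp\{\|Pz_t\|^2/\nu\}\le2.$$

**Assumption 3.** For every $t$, the joint law of $(e_s)_{s\le t}$ and $(e_s)_{s\ge t+g}$ is within $T^{-2}$ in total variation of the product of its marginals.

Assumption 1 adds only a count of spells to a fractional sparsity condition of the kind used by Gao (2024). The factors may be correlated, and they need never vanish together. Assumption 2 covers sub-Gaussian errors, but it restricts only the length of $z_t$ and its projection on $r$ directions. Other portfolios may have kurtosis of order $N$. Assumption 3 is a $\beta$-mixing condition, and independent errors satisfy it with $g=1$.

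Below, $C_0$ and $C_1$ are sufficiently large constants that depend only on $c_0$.

**Theorem 1.** *Let Assumptions 1–3 hold, and suppose that*
$$T\theta^2\ge\big(N\sqrt K+K\bar\theta^2\big)\log^{C_0}T.\tag{1}$$
*Let $F^{G}=X\Sigma^{-1}\Lambda(\Lambda'\Sigma^{-1}\Lambda)^{-1}$ be the infeasible generalized least squares factors. With probability tending to one, there is an invertible $r\times r$ matrix $R$ such that Algorithm 2 satisfies*
$$d^2(\hat\Lambda,\Lambda)+\frac1T\|\hat F-F^GR\|_F^2\le\frac{N}{T\theta^2}\Big(1+\frac K{T\theta^2}\Big)\log^{C_1}T=o(1).$$

**Remark 1.** (i) If $\bar\theta/\theta$ is bounded, the second term in (1) only asks that $T/K$ exceed a power of $\log T$.

(ii) If $K\le N^2$ or $\theta\asymp1$, the rate is $N/(T\theta^2)$ up to logarithms. Overstating $K$ then does not change the rate, as long as (1) holds.

**Corollary 1.** *In addition to the conditions of Theorem 1, suppose that:*

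- *the vectors $z_t$ are uniformly sub-Gaussian;*
- *$f_t'\Phi^{-1}f_t\ge\kappa^2$ on $\mathcal A$ for a fixed $\kappa>0$;*
- *$h/\log T\to\infty$.*

*Then $\Pr(\hat{\mathcal A}=\mathcal A)\to1$.*

The next result describes estimation without a computational constraint.

**Theorem 2.** *(i) Let Assumptions 1–3 hold and $T\ge(N+K)\log^{C_0}T$. With probability tending to one,*
$$d^2(\tilde\Lambda,\Lambda)\le\frac{\bar\theta}{\theta}\sqrt{\frac{N+K}{T\theta^2}}\,\log^{C_1}T.$$

*(ii) Let $N\to\infty$ and $\vartheta\le1/2$. There is a random one-factor model with i.i.d. Gaussian errors, a known active set, $K=1$ and $\theta/\vartheta\to1$ in probability, in which every estimator satisfies*
$$d^2(\hat\Lambda,\Lambda)\ge c\min\{1,N/(T\vartheta^2)\}$$
*with probability at least $1/3$ for large $T$. Here $c>0$ is an absolute constant.*

We now show that the gap between $N+K$ and $N\sqrt K$ is computational. In the *noisy $k$-XOR problem*, a secret $\xi$ is uniform on $\{\pm1\}^q$. We observe $J$ independent equations $(i_1,\dots,i_k,y)$. The indices are independent and uniform on $\{1,\dots,q\}$, and $y\in\{\pm1\}$ has conditional mean $\rho\,\xi_{i_1}\cdots\xi_{i_k}$. Under the null hypothesis, $y$ is an independent uniform sign.

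**Conjecture 1** (noisy XOR). *Fix $k\ge3$, $\epsilon>0$ and $\rho_0<1$. If $\rho\le\rho_0$, $J\le q^{O(1)}$ and $J\rho^2\le q^{k/2-\epsilon}$, then the power of any randomized polynomial-time test exceeds its size by at most $o(1)$.*

This hypothesis goes back to Feige (2002) and Alekhnovich (2003). Bresler and Harbuzova (2026) review the evidence for the threshold $J\rho^2\asymp q^{k/2}$ and discuss the variant used here, in which indices may repeat. As is customary, algorithms may use real arithmetic and sample Gaussian variables.

**Theorem 3.** *Fix integers $k_1,k_2\ge1$ and constants $\epsilon\in(0,1/4)$ and $\theta_0<1$. Assume Conjecture 1 for $k=2k_1+k_2$. Let $q\to\infty$, $N=q^{k_1}$, $K=q^{k_2}$ and $T=KL\le q^{O(1)}$ with $L$ an integer. Let $\vartheta\le\theta_0$ satisfy*
$$1\le T\vartheta^2\le(N\sqrt K)^{1-\epsilon}.$$
*Then there is a random one-factor model with the following properties.*

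*(i) With probability tending to one, it satisfies Assumptions 1–3 with $\delta=1/3$, $\nu=O(\log T)$ and $g=1$, and $\theta=(1+o(1))\vartheta$.*

*(ii) All randomized polynomial-time estimators $\hat\Lambda$ and $\hat{\mathcal A}$ satisfy, in probability,*
$$d(\hat\Lambda,\Lambda)\to1,\qquad |\hat{\mathcal A}\,\triangle\,\mathcal A|/T\to1/2.$$

*(iii) If $L\ge N$, the errors can be taken i.i.d. Gaussian and independent of the factor.*

**Remark 2.** Theorems 1 and 3 match in the exponent for every positive rational value of $\log K/\log N$ and for all strengths up to any $\theta_0<1$. For $K\le N^2$, the transition is abrupt. Just below it, efficient estimators have squared loss tending to one. Just above it, the squared loss is about $K^{-1/2}$.

When $L<N$, the errors in Theorem 3 are independent and have a common covariance, but they are not identically distributed. The last result covers Gaussian errors at every spell length.

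**Theorem 4.** *Let $T=KL$ and $\vartheta\in(0,1)$. Under $\mathbb P$, draw $v$ uniformly from the unit sphere and independent uniform signs $\sigma_1,\dots,\sigma_K$. Then draw $x_t\sim\mathcal N(0,I+\vartheta\sigma_bvv')$ independently in the $b$th block of $L$ dates. Under $\mathbb Q$, let the $x_t$ be i.i.d. $\mathcal N(0,I)$. If $D\le T$ and $\chi=3DT^2\vartheta^4/(N^2K)<1$, then every polynomial $\varphi(X)$ of degree at most $D$ satisfies*
$$(E_{\mathbb P}\varphi-E_{\mathbb Q}\varphi)^2\le\frac{\chi}{1-\chi}\operatorname{Var}_{\mathbb Q}\varphi.$$

Here $\mathbb P$ is the factor model with $\Sigma=I-\vartheta vv'$, $\Lambda=\sqrt{2\vartheta}\,v$, and a standard normal factor on the blocks with $\sigma_b=1$. The theorem is unconditional, but it concerns polynomial tests only.

## 4 Conclusion

Temporal sparsity can replace pervasiveness, and its computational cost depends on the number of spells. The threshold $T\theta^2\approx N\sqrt K$ connects the linear sample size for a single covariance break to the quadratic sample size for scattered active dates.

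The results have several limits. The idiosyncratic covariance must be constant over time, since this is what identifies the factors. Several factors are recovered only up to an $r\times r$ transformation. For Gaussian errors and spells shorter than $N$, we have a low-degree bound but no tight reduction. We have not located the statistical threshold in the range $N\ll T\theta^2\ll K$. Finally, the logarithmic factors are not optimized, and finite-sample performance is not examined.

## Supplement: Mathematical Proofs

We write $a\lesssim b$ if $a\le b\log^CT$ for large $T$, where $C$ depends only on $c_0$. The constant $C_0$ is chosen last, so it dominates all such powers. In particular, $p\lesssim1$, $B\lesssim K$ and $1/m\lesssim K/T$.

### S.1 Preliminaries

The following reductions apply to Theorems 1 and 2(i). Both have $T\ge\max(N,K)\log^{C_0}T$.

**Coordinates.** The estimators are equivariant under invertible linear maps. Multiply the data by $\Sigma^{-1/2}$, and then by the inverse square root of the new $\Omega$. The second map is a contraction that commutes with $P$. We may therefore assume that $\Omega=I$, $\|e_t\|\le\|z_t\|$ and $\|U'e_t\|\le\|Pz_t\|$. Here $U$ is an orthonormal basis of the column space of $\Lambda$, and $U_\perp$ is one of its orthogonal complement. In these coordinates,
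$$\Sigma=I-\Lambda\Phi\Lambda',\qquad(\theta/\nu)I_r\preceq\Lambda'\Lambda\preceq(\bar\theta/\delta)I_r.\tag{S.1}$$

**Deleting dates.** Since $\|f_t\|^2\le\nu$ and $\Phi\succeq\delta I$, deleting $o(T/\nu)$ dates changes $\Phi,\Omega,\theta,\bar\theta$ by factors $1+o(1)$. The new $\Omega$ still commutes with $UU'$, and Assumptions 1–3 hold with $\delta/2$. This applies to the subpanel $\mathcal T_c$, which omits $O(gT/p)$ dates. It also applies to the first $pn$ dates, which omit fewer than $pB$.

**Independence.** The dates of class $c$ and the maximal intervals of $\mathcal T_c$ are separated by at least $g$. Apply Assumption 3 to these pieces one at a time. Their joint law is then within $1/T$ in total variation of the product of their marginals. To bound the probability of an event involving only class $c$ and $\mathcal T_c$, we may thus treat the $x_{c,j}$ as independent of one another and of $\mathcal T_c$, at a cost of $1/T$. Moments within a class are computed under this product law.

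**Truncation.** By Assumption 2, each date has an event $\mathcal E_t$ of probability at least $1-T^{-30}$ on which $\|x_t\|^2\lesssim N$ and $\|U'x_t\|^2=O(\nu\log T)$. Put
$$Z_t=x_tx_t'1_{\mathcal E_t}-E(x_tx_t'1_{\mathcal E_t}).$$
By the Cauchy–Schwarz inequality, on $\bigcap_t\mathcal E_t$ we have
$$x_tx_t'=\Sigma+\Lambda f_tf_t'\Lambda'+Z_t+O(T^{-13})\tag{S.2}$$
in operator norm. Since $\|Ex_tx_t'\|\lesssim1$, for any fixed matrix $\Gamma$,
$$\|Z_t\|\lesssim N,\qquad\|EZ_t^2\|\lesssim N,\qquad E\|\Gamma Z_tU\|_F^2\lesssim E\|\Gamma x_t\|^2\lesssim\|\Gamma\|_F^2.\tag{S.3}$$

**Matrix inequalities.** Let $A_i$ be independent centered $N\times N$ matrices, and put $\tau^2=\max(\|\sum EA_iA_i'\|,\|\sum EA_i'A_i\|)$. If $\|A_i\|\le a$, then by Tropp (2012),
$$\Pr\Big(\Big\|\sum A_i\Big\|\ge u\Big)\le2N\exp\Big(-\frac{u^2/2}{\tau^2+au/3}\Big).\tag{S.4}$$
Without boundedness, Tropp (2016) gives, with $c_N=4(1+2\lceil\log2N\rceil)$,
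$$\Big(E\Big\|\sum A_i\Big\|^2\Big)^{1/2}\le\sqrt{c_N}\,\tau+c_N\big(E\max_i\|A_i\|^2\big)^{1/2}.\tag{S.5}$$
Applying (S.4) to each class shows that, with probability $1-O(p/T)$,
$$\|\hat\Omega-I\|\lesssim\sqrt{N/T}.\tag{S.6}$$
The same bound holds in each subpanel $\mathcal T_c$, relative to its own $\Omega$.

### S.2 Upper Bounds

Let $\Phi_c=n^{-1}\sum_{j\le n}f_{c,j}f_{c,j}'$. Let $D_{c,b}$ be the average of $f_{c,j}f_{c,j}'-\Phi_c$ over window $b$, and put $D_b=p^{-1}\sum_cD_{c,b}$.

**Lemma 1.** *For large $T$,*
$$\frac1{pB}\sum_{c,b}D_{c,b}^2\succeq\frac1B\sum_bD_b^2\succeq\frac{\delta^3}{8}I_r.$$

**Proof.** The first inequality holds because $\sum_c(D_{c,b}-D_b)^2\succeq0$. Put $\Phi^\circ=p^{-1}\sum_c\Phi_c\succeq(\delta/2)I$. The quiet intervals of factor $i$ contain at least
$$\frac{\delta T-pB}{pm}-2K\ge\frac{\delta B}2$$
complete windows. In each of them, $D_b\iota_i=-\Phi^\circ\iota_i$. Hence
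$$\frac1B\sum_bD_b^2=\sum_{i=1}^r\frac1B\sum_bD_b\iota_i\iota_i'D_b\succeq\frac\delta2(\Phi^\circ)^2.\qquad∎$$

**Lemma 2.** *Let $Z_1,\dots,Z_n$ be independent, centered and symmetric, and let them satisfy (S.3). Let $\Gamma$ be a fixed symmetric matrix with $\|\Gamma\|\le2$ and rank at most $\varrho$. Under (1), the matrix $V=\sum_{j,l}w_{jl}Z_j\Gamma Z_l$ satisfies*
$$E\|V\|^2\lesssim N^2K/T^2,\qquad E\|VU\|_F^2\lesssim N\varrho K/T^2.$$

**Proof.** Bisect each window repeatedly until single indices remain. This gives $O(\log T)$ levels. Two distinct indices in a window are separated at exactly one node $I=I^-\cup I^+$. Put $Z_I=\sum_{j\in I}Z_j$ and $A_I=Z_{I^-}\Gamma Z_{I^+}$. Then
$$\sum_{j\sim l,\ j\ne l}Z_j\Gamma Z_l=\sum_I(A_I+A_I').$$

At a given level the nodes are disjoint, so the $A_I$ are independent and centered. Both $\|EA_IA_I'\|$ and $\|EA_I'A_I\|$ are at most
$$4\,\|EZ_{I^-}^2\|\,\|EZ_{I^+}^2\|\lesssim N^2|I|^2.$$
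Thus $\tau^2\lesssim N^2nm$ at each level. Integrating (S.4) after a union bound over the nodes gives $E\max_I\|Z_{I^\pm}\|^4\lesssim(Nm+N^2)^2$. The same bound follows for $E\max_I\|A_I\|^2$.

By (S.5), the sum over each level has root mean square norm $\lesssim N\sqrt{nm}+N^2$. Summing over levels and dividing by $n(m-1)$ gives the bound
$$\frac N{\sqrt{nm}}+\frac{N^2}{nm}\lesssim\frac{N\sqrt K}T,$$
since $nm=n^2/B$ and $N\sqrt K\le T$. The second term of $w_{jl}$ is the case of a single window and obeys the same bound. This proves the first claim.

For the second claim, the contributions of distinct unordered pairs to $VU$ are orthogonal in $L^2$. Moreover, $\sum w_{jl}^2\lesssim K/T^2$, and for $j\ne l$,
$$E\|Z_j\Gamma Z_lU\|_F^2\le\|EZ_j^2\|\,E\|\Gamma Z_lU\|_F^2\lesssim N\varrho.\qquad∎$$

**Lemma 3.** *Let Assumptions 1–3 and (1) hold, and let each $\Gamma_c$ depend only on the data in $\mathcal T_c$. Outside an event of probability $O(p^{-2})$, the following implication holds. If*
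$$0\preceq\Gamma_c\preceq2I,\qquad U'\Gamma_cU\succeq\tfrac12I_r,\qquad\operatorname{rank}\Gamma_c\le\varrho\qquad\text{for all }c,\tag{S.7}$$
*then the output of Algorithm 1 satisfies*
$$d^2(\hat\Omega W,\Lambda)+\|U_\perp'W\|^2\lesssim\frac N{T\theta^2}\Big(1+\frac{\varrho K}{T\theta^2}\Big).$$

**Proof.** *Step 1: decomposition.* Put $\Delta_{c,j}=\Lambda(f_{c,j}f_{c,j}'-\Phi_c)\Lambda'$, and let $\bar\Delta_{c,j}$ be its average over the window of $j$. Since $\sum_j\Delta_{c,j}=0$,
$$\sum_lw_{jl}\Delta_{c,l}=\frac{\alpha\bar\Delta_{c,j}-\alpha_*\Delta_{c,j}}n,\qquad\alpha=\frac m{m-1},\qquad\alpha_*=\frac1{m-1}-\frac1{n-1}\le\frac2m.$$

Define
$$S_c=\frac1n\sum_j\bar\Delta_{c,j}\Gamma_c\bar\Delta_{c,j},\qquad H_c=\frac1n\sum_j\bar\Delta_{c,j}\Gamma_cZ_{c,j}.$$
Define $S_c^*$ and $H_c^*$ in the same way with $\Delta$ in place of $\bar\Delta$. Omitting the subscript $c$ denotes an average over classes. By (S.2) and the zero row sums of $w$,
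$$M=\alpha S-\alpha_*S^*+(\alpha H-\alpha_*H^*)+(\alpha H-\alpha_*H^*)'+V.\tag{S.8}$$
Here $V$ is the average of the matrices in Lemma 2, plus a remainder of norm $O(T^{-11})$. The columns of $S,S^*,H,H^*$ lie in the span of $U$.

*Step 2: signal.* By (S.1) and (S.7), $\Lambda'\Gamma_c\Lambda\succeq\theta I/(2\nu)$. Lemma 1 and (S.1) then give
$$S_0:=U'SU\succeq\gamma I_r,\qquad\gamma=\frac{\delta^3\theta^2}{16\nu^2}.$$
Since $\|\Delta_{c,j}\|_F\lesssim\bar\theta$, we have $\alpha_*\|S^*\|\lesssim K\bar\theta^2/T$. This is $o(\gamma)$ by (1).

*Step 3: noise.* Fix a class and condition on a value of $\Gamma_c$ satisfying (S.7). The range of $H_c$ lies in that of $S_c$. Hence $H_c=S_c^{1/2}G_c$ with $G_c=(S_c^+)^{1/2}H_c$, where $S_c^+$ is the pseudoinverse. Independence, (S.3) and $\Gamma_c^2\preceq2\Gamma_c$ give
$$E\|G_c\|_F^2\lesssim\frac Nn\operatorname{tr}(S_c^+S_c)\le\frac{rN}n,\qquad E\|H_c^*\|_F^2\lesssim\frac{\bar\theta^2N}n.$$

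Apply Markov's inequality to these bounds and to Lemma 2, allowing failure probability $p^{-3}$ for each bound and class. Note that $S_c\preceq pS$ and $\alpha_*^2\bar\theta^2/\gamma=o(1)$. Outside an event of probability $O(p^{-2})$, we obtain $U'(\alpha H-\alpha_*H^*)=S_0^{1/2}G$, where
$$\|G\|^2\lesssim\frac NT,\qquad\|V\|\lesssim\frac{N\sqrt K}T,\qquad\|VU\|^2\lesssim\frac{N\varrho K}{T^2}.$$
By (1), both $\|G\|^2$ and $\|V\|$ are $o(\gamma)$.

*Step 4: eigenvectors.* Write $M$ in blocks with respect to $(U,U_\perp)$. By (S.8), $S_0^{-1/2}M_{11}S_0^{-1/2}=\alpha I+o(1)$. Thus
$$M_{11}\succeq S_0/2,\qquad\|M_{22}\|=o(\gamma),\qquad\zeta:=\|S_0^{-1/2}M_{12}\|^2\lesssim\frac NT+\frac{N\varrho K}{T^2\gamma}.$$
We may take $\varrho\le N$, so $\zeta=o(\gamma)$.

Let $Y$ hold the remaining $N-r$ generalized eigenvectors, so that $MY=\hat\Omega Y\Upsilon$ and $Y'\hat\Omega Y=I$ with $\Upsilon$ diagonal. The Courant–Fischer formula and (S.6) give $\Upsilon\preceq2\|M_{22}\|I$. Taking a Schur complement gives $M\succeq-(\|M_{22}\|+2\zeta)I$. Therefore $\|\Upsilon\|=o(\gamma)$.

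The first block of the eigenvector equation is
$$M_{11}U'Y+M_{12}U_\perp'Y=U'Y\Upsilon+U'(\hat\Omega-I)Y\Upsilon.$$
We have $\|M_{11}^{-1}\|\le2/\gamma$ and $\|M_{11}^{-1}M_{12}\|\le2\sqrt{\zeta/\gamma}$. Multiply by $M_{11}^{-1}$ and absorb the term $o(1)\|U'Y\|$. This yields
$$\|U'Y\|^2\lesssim\zeta/\gamma+N/T.$$

The columns of $Y$ span the orthogonal complement of $\hat\Omega W$. Hence $d(\hat\Omega W,\Lambda)\le2\|U'Y\|$. Finally, $\|U_\perp'W\|\le2d(\hat\Omega W,\Lambda)+2\|\hat\Omega-I\|$. ∎

**Proof of Theorem 1.** By the deletion step and (S.6), the inverse second-moment matrices used in each pilot are $I+o(1)$. They satisfy (S.7) with $\varrho=N$. Apply Lemma 3 to the $p$ subpanels. With probability $1-O(1/p)$, for all $c$,
$$W_c'W_c=I_r+o(1),\qquad\|U_\perp'W_c\|^2=o(1/\log T).\tag{S.9}$$

The matrices $\Gamma_c=W_cW_c'$ therefore satisfy (S.7) with $\varrho=r$. Each depends only on $\mathcal T_c$. A further application of Lemma 3 gives the stated rate for $d^2(\hat\Lambda,\Lambda)$ and for $\|U_\perp'\hat W\|^2$.

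By (S.1), $\Sigma^{-1}\Lambda$ has the same column space as $\Lambda$. Hence $F^G=X\Lambda(\Lambda'\Lambda)^{-1}$. Take $R=\Lambda'\hat W$, which is invertible. Then $\hat F-F^GR=XU_\perp U_\perp'\hat W$, and (S.6) gives the bound for the factors. ∎

**Proof of Corollary 1.** On the event (S.9), every active date satisfies
$$\|W_c'\Lambda f_t\|^2\ge(1-o(1))\,\theta\,f_t'\Phi^{-1}f_t\ge(1-o(1))\kappa^2.$$
By (S.1),
$$\|W_c'\Sigma W_c\|\le2(1-\theta)+\|U_\perp'W_c\|^2=o(1/\log T).$$
We may treat $W_c$ as independent of class $c$. The sub-Gaussian tail bound and a union bound give $\max_t\|W_{c(t)}'e_t\|\to0$ in probability. The threshold $\kappa/2$ therefore classifies every date correctly. ∎

**Proof of Theorem 2.** (i) By the deletion step, assume that $T=pn$, so that $\bar C=\hat\Omega$. Put $\varepsilon=\sqrt{(N+K)/T}$ and $\psi(u)=\min(u^2,2p^2)$. Let $\hat\psi_b(a)$ be the average of $\psi(a'x_t)$ in window $b$, and let $\psi_b(a)$ be its mean. With probability tending to one,
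$$\sup_{\|a\|\le2}\frac1B\sum_b|\hat\psi_b(a)-\psi_b(a)|\lesssim\varepsilon.\tag{S.10}$$
To see this, write the sum of absolute values as a maximum over $2^B$ sign vectors. In each class, apply Hoeffding's inequality and a union bound over these signs and a $T^{-2}$-net of size at most $(5T^2)^N$. The discretization error is negligible, because $\psi$ is $3p$-Lipschitz and both $\|x_t\|$ and $E\|x_t\|$ are $\lesssim\sqrt N$.

Let $\Omega_b=EC_b$. Suppose that $\|a\|\le2$ and $\max_t(a'x_t)^2\le2p^2$. Then $\hat\psi_b(a)=a'C_ba$. The numbers $a'\Omega_ba-\psi_b(a)$ are nonnegative, and by (S.6) and (S.10) their average is $\lesssim\varepsilon$. Consequently,
$$\frac1B\sum_b|a'(C_b-\Omega_b)a|\lesssim\varepsilon.$$

Apply this to the columns of a feasible $W$ and to their pairwise sums. Let $\Pi_W$ be the orthogonal projector onto the span of $W$, and put $\Delta_b=\Omega_b-I=\Lambda D_b\Lambda'$. Since $\|W'W-I\|\lesssim\varepsilon$, we obtain, uniformly over feasible $W$,
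$$\Big|Q(W)-\frac1B\sum_b\|\Pi_W\Delta_b\Pi_W\|_F\Big|\lesssim\varepsilon.$$

The matrix $U(U'\hat\Omega U)^{-1/2}$ is feasible on $\bigcap_t\mathcal E_t$. With $\Pi=\Pi_{\tilde W}$, optimality therefore gives
$$\frac1B\sum_b\big(\|\Delta_b\|_F-\|\Pi\Delta_b\|_F\big)\lesssim\varepsilon.$$
Since $\|\Delta_b\|_F\lesssim\bar\theta$, it follows that $B^{-1}\sum_b\|(I-\Pi)\Delta_b\|_F^2\lesssim\bar\theta\varepsilon$. By Lemma 1 and (S.1), $B^{-1}\sum_b\Delta_b^2\succeq\gamma UU'$. Hence $\|(I-\Pi)U\|^2\lesssim\bar\theta\varepsilon/\theta^2$. Passing from $\tilde W$ to $\hat\Omega\tilde W$ changes the sine by $\lesssim\varepsilon$.

(ii) Take $\Sigma=I-\vartheta vv'$ and $\Lambda=\sqrt{2\vartheta}\,v$. Let the factor be i.i.d. standard normal on the first $\lfloor T/2\rfloor$ dates and zero afterwards. The observations are independent $\mathcal N(0,I\pm\vartheta vv')$. The Kullback–Leibler divergence between two directions is at most $T\vartheta^2$ times their squared sine.

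Choose $v=(\sqrt{1-\eta^2},\eta a')'$ with $\eta\le1/2$. Here $a$ is uniform on a $1/2$-separated subset of the unit sphere in $\mathbb R^{N-1}$, of size $\exp(c_1N)$. All pairwise sines lie in $[\eta/4,2\eta]$. Take $\eta^2=c_2\min\{1,N/(T\vartheta^2)\}$ with $c_2$ small. By Fano's inequality, every estimator has Euclidean sine error at least $\eta/8$ with probability at least $1/2$. The claim follows because $\Omega=I+o_p(1)$. ∎

### S.3 Computational Lower Bounds

We first show that any estimate correlated with the secret yields a test.

**Lemma 4.** *Let $1\le j<k$ and $\epsilon\in(0,1/4)$. Let $\phi:\{1,\dots,q\}^j\to\mathbb R$ have mean square at most one, and put $\lambda=q^{-j}\langle\phi,\xi^{\otimes j}\rangle$. From $\phi$ and $J=\lceil q^{k/2-\epsilon}/\rho^2\rceil$ fresh equations, one can compute in polynomial time a statistic equal to $\lambda^2+o_p(1)$ under the planted law and to $o_p(1)$ under the null, uniformly in $\phi$ and $\xi$.*

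**Proof.** Split the indices of equation $l$ into the first $j$, called $I_l$, and the rest, called $I_l^*$. Average the kernel
$$q^{k-j}\,y_ly_s\,\phi(I_l)\phi(I_s)\,1\{I_l^*=I_s^*\}$$
over pairs $l\ne s$. Given $\phi$ and $\xi$, its mean is $\rho^2\lambda^2$ under the planted law and zero under the null. Its second moment is at most $q^{k-j}$. Its conditional mean given one equation has second moment at most $\rho^2$. The variance of the average is therefore at most
$$\frac{4\rho^2}J+\frac{2q^{k-j}}{J(J-1)}=o(\rho^4).$$
Divide the average by $\rho^2$. ∎

**Proof of Theorem 3.** Group the $k$ indices of an equation into $(i,j,b)$, of lengths $k_1,k_1,k_2$. Then $i$ and $j$ are uniform on $N$ values, $b$ is uniform on $K$ values, and the three are independent. Put $u=\xi^{\otimes k_1}$, $v=u/\sqrt N$ and $\sigma=\xi^{\otimes k_2}$. A planted equation reads
$$y=u_iu_j\sigma_b\,\omega,$$
where $\omega$ is an independent sign with mean $\rho$.

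Divide the dates into $K$ blocks of length $L$. Block $b$ will be active exactly when $\sigma_b=1$. The active fraction tends to $1/2$ in probability, since $K^{-1}\sum_b\sigma_b=(q^{-1}\sum_i\xi_i)^{k_2}$.

*Step 1: one equation becomes one date.* Set $\rho=\vartheta$ and take $J_1=T\lceil\log q\rceil^2$ equations. With probability tending to one, every value of $b$ occurs at least $L$ times. Assign the first $L$ such equations to the dates of block $b$. With independent uniform signs $\varepsilon_t$, put
$$x_t=\sqrt{N/2}\;\varepsilon_t(\iota_i+y\,\iota_j).$$

Condition on $\xi$, and let $s_1=\varepsilon_tu_i$ and $s_2=\varepsilon_tyu_j$. These are uniform signs with $Es_1s_2=\rho\sigma_b$, and the pair is independent of $(i,j)$. Since $x_t=\sqrt{N/2}\,(s_1u_i\iota_i+s_2u_j\iota_j)$,
$$E(x_t\mid s_1,s_2)=\frac{s_1+s_2}{\sqrt2}\,v,\qquad E(x_tx_t'\mid s_1,s_2)=I+s_1s_2\,vv'.$$

If $\sigma_b=-1$, put $f_t=0$. Then $x_t$ has mean zero and covariance $I-\rho vv'$.

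If $\sigma_b=1$, the law of $(s_1,s_2)$ can be generated as follows. Draw a uniform sign $f_t$, and then draw $s_1$ and $s_2$ independently, each with mean $\sqrt\rho\,f_t$. Given $f_t$, the vector $x_t$ has mean $\sqrt{2\rho}\,f_tv$ and second moment $I+\rho vv'$. Its covariance is again $I-\rho vv'$.

The panel therefore follows the factor model exactly, with
$$\Lambda=\sqrt{2\rho}\,v,\qquad\Sigma=I-\rho vv'.$$
Given $F$, the errors are independent, $\|e_t\|\le2\sqrt{2N}$ and $|v'e_t|\le2\sqrt2$. Since $\rho\le\theta_0$, Assumption 2 holds with a constant $\nu$. Since $\Phi\to1/2$, we have $\Omega=I+o_p(1)$ and $\theta/\vartheta\to1$. This proves (i).

*Step 2: Gaussian errors when $L\ge N$.* Put $\mu=3\vartheta\sqrt L/N$ and $\rho=\mu\log q$. The hypothesis gives $\rho\to0$ and $\vartheta^2\le K^{-1/2}\to0$. Take $J_1=N^2K\lceil\log q\rceil^2$ equations. With probability tending to one, every triple $(i,j,b)$ occurs. Keep its first occurrence.

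Replace each retained sign $y$ by $ay\omega^*$. Here $a$ is the absolute value of an independent $\mathcal N(\mu,1)$ variable. Given $a$, the sign $\omega^*$ is independent of $y$ and has mean $\min\{1,\tanh(\mu a)/\rho\}$. The sign of a $\mathcal N(\pm\mu,1)$ variable with absolute value $a$ has conditional mean $\pm\tanh(\mu a)$, and the minimum is inactive when $a\le\log q$. Up to total variation error $o(1)$, we thus obtain matrices
$$G_b=3\vartheta\sqrt L\,\sigma_bvv'+\Xi_b,$$
where the $\Xi_b$ have independent standard normal entries.

For each $b$, draw independent $L\times N$ standard Gaussian matrices $A$ and $\Xi^*$. Since $L\ge N$, the bound $\|A\|\le3\sqrt L$ holds in all blocks with probability at least $1-Ke^{-L/2}\to1$. On this event, put
$$A^*=\frac{AG_b}{3\sqrt L}+\Big(I_L-\frac{AA'}{9L}\Big)^{1/2}\Xi^*.$$
Given $A$, the matrix $A^*-\vartheta\sigma_bAvv'$ has independent standard normal entries. Use the rows of $(A+A^*)/\sqrt2$ as the dates of block $b$. Up to total variation error $o(1)$, they are independent with law
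$$\mathcal N\big(0,\;I+(\vartheta\sigma_b+\vartheta^2/2)vv'\big).$$

This is the factor model with $\Lambda=\sqrt{2\vartheta}\,v$, a standard normal factor on the active blocks, and i.i.d. errors $\mathcal N(0,I-(\vartheta-\vartheta^2/2)vv')$. Again $\Omega=I+o_p(1)$ and $\theta/\vartheta\to1$, and (i) holds with $\nu=O(\log T)$.

*Step 3: an estimator becomes a test.* Run the estimator on the panel from Step 1 or Step 2.

- From a nonzero $\hat\Lambda$, form $\phi=\sqrt N\hat\Lambda/\|\hat\Lambda\|$. In Lemma 4, $\lambda^2=1-d^2(\hat\Lambda,\Lambda)+o_p(1)$.
- From $\hat{\mathcal A}$, let $\phi(b)$ be twice the fraction of block $b$ declared active, minus one. Then $\lambda=1-2|\hat{\mathcal A}\triangle\mathcal A|/T$.

If (ii) failed, there would be $\eta>0$ such that $\lambda^2\ge\eta$ with probability at least $\eta$ along a subsequence. Reject the null when the statistic of Lemma 4 exceeds $\eta/2$. This test has size $o(1)$ and power at least $\eta-o(1)$ along that subsequence.

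In both constructions, $J_1\rho^2=O(T\vartheta^2\log^4q)$ and $\rho\ge q^{-O(1)}$. Also $N\sqrt K=q^{k/2}$. The total number $J$ of equations used is therefore polynomial in $q$ and satisfies $J\rho^2\le q^{k/2-\epsilon/2}$ for large $q$. This contradicts Conjecture 1, which proves (ii) and (iii). ∎

**Proof of Theorem 4.** Let $\mathcal L^{\le D}$ be the projection of $d\mathbb P/d\mathbb Q$ onto polynomials of degree at most $D$ in $L^2(\mathbb Q)$. By the Cauchy–Schwarz inequality, it suffices to show that $\|\mathcal L^{\le D}\|^2-1\le\chi/(1-\chi)$.

For $|a|<1$, the likelihood ratio of $\mathcal N(0,I+avv')$ has Hermite expansion $\sum_j(a/2)^j\mathrm{He}_{2j}(v'x)/j!$. For two parameters $(a,v)$ and $(\tilde a,\tilde v)$, the inner product of the terms of degree $2j$ is
$$\binom{2j}j\Big(\frac{a\tilde a\,(v'\tilde v)^2}4\Big)^j.$$
This is the $j$th Taylor term of $\{1-a\tilde a(v'\tilde v)^2\}^{-1/2}$. Multiplying over dates and averaging over two independent draws from the prior gives
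$$\|\mathcal L^{\le D}\|^2=\sum_{0\le j\le D/4}c_j\,\vartheta^{4j}\,E(v'\tilde v)^{4j}.$$
The coefficients $c_j\ge0$ are defined by
$$\sum_jc_jx^{2j}=\Psi(x)^K,\qquad\Psi(x)=\frac{(1-x)^{-L/2}+(1+x)^{-L/2}}2.$$

For $0\le x\le1/2$,
$$\Psi(x)=(1-x^2)^{-L/4}\cosh\big(\tfrac L2\operatorname{artanh}x\big)\le\exp(L^2x^2).$$
For $1\le j\le D/4$, take $x^2=j/(KL^2)\le1/4$. This gives $c_j\le(3KL^2/j)^j$. In addition,
$$E(v'\tilde v)^{4j}\le(4j-1)!!\,N^{-2j}\le(2j/N)^{2j}.$$
The $j$th term of the sum is thus at most $(12jKL^2\vartheta^4/N^2)^j\le\chi^j$. Summing over $j\ge1$ gives the claim. ∎
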